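# The Sharp Exponent for Variable-Sized Robust Shortest Paths in Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-sized robust optimization asks for a smallest set of solutions that contains a min-max robust solution for every size of the uncertainty set. For shortest paths, Chassein and Goerigk bounded the size of this set on series-parallel and on layered graphs. We treat all graphs with $N$ nodes and treewidth $k$, and show that the worst-case size is $N^{(1+o(1))\log_2 k}$ when $k\to\infty$ and $k=N^{o(1)}$. The upper bound allows directed cycles, while the lower bound is attained on planar acyclic graphs. For acyclic graphs, we determine the exponent up to an additive term $O(\log\log k)$.

For any fixed number $q$ of independent size parameters, the exponent becomes $(1+o(1))\,q\log_2 k$. We also show that the linear bound for series-parallel graphs fails by a polynomial factor at treewidth three.

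## 1 Introduction

A min-max robust solution depends on the uncertainty set for which it is computed, and the size of this set is often hard to fix in advance. Chassein and Goerigk [CG16] therefore proposed to leave it open. Let $G=(V,E)$ be a directed graph with $N$ nodes and $M$ arcs, and let $\mathcal P$ be the set of its $s$-$t$ paths. Nominal costs $\hat c\ge0$ and growth rates $d\ge 0$ define hyperboxes $\mathcal U_\lambda=\prod_{e\in E}[\hat c_e-\lambda d_e,\hat c_e+\lambda d_e]$ and robust problems

$$\min_{P\in\mathcal P}\ \max_{c\in\mathcal U_\lambda}c(P)=\min_{P\in\mathcal P}\ \hat c(P)+\lambda d(P).$$

The *variable-sized robust shortest path problem* asks for a smallest set of paths that contains an optimal solution for every $\lambda\ge0$. We denote its size by $K$. This is also the number of linear pieces of the optimal value function of a parametric shortest path problem. The set can be found with $O(K)$ shortest path computations [CG16, Theorem 2], so $K$ governs the complexity of the problem.

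On general graphs, the worst-case value of $K$ is $N^{\Theta(\log N)}$ [Gus80, Car83, MS01], and this remains true on planar graphs [GR19]. Chassein and Goerigk proved $K\le M-N+2$ for series-parallel graphs (see also [CHKM17]) and $K\le(2w)^{\lceil\log(\ell+1)\rceil}$ for layered graphs with $\ell$ layers of width $w$ [CG16, Theorems 9 and 10]. For fixed $w$, the latter bound is $O(N^{\log w+1})$. All logarithms are to base two.

Both classes have small treewidth. Fernández-Baca and Slutzki [FS94] showed that many parametric problems have polynomially many breakpoints when the treewidth $k$ is fixed. Borradaile and Shirley [BS17] proved the explicit bound $N^{O(\log^2k)}$ in the more general setting of time-dependent shortest paths, and asked for a tight bound. They also remarked, without a detailed proof, that narrowing the layers of the known construction gives a lower bound of $N^{\Omega(\log k)}$. However, those layers grow in every round of the recursion, and Gajjar and Radhakrishnan later stated this lower bound as a conjecture [GR19, Conjecture 49].

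In this paper we determine the exponent together with its leading constant. Every instance of treewidth at most $k$ satisfies

$$K\le N^{\log k+O(1)}\ \text{ if $G$ is acyclic,}\qquad K\le N^{\log k+O(\sqrt{\log k})}\ \text{ in general.}$$

Hence the leading term in the exponent of the layered bound of [CG16] needs neither layers nor acyclicity. Conversely, for all large $k$ and all $N\ge 2k^2$, there are planar acyclic instances of treewidth at most $k$ with

$$K\ge\left(\frac{N}{2k^2}\right)^{\log k-2\log\log k-6}.$$

We also allow several independent size parameters. On general graphs, that setting has been studied in [GR19, BFP22].

The upper bounds are derived in Section 2 and the lower bounds in Section 3. Section 4 combines them and transfers them to Euclidean uncertainty sets. Section 5 lists the gaps that remain.

## 2 Upper Bounds on the Solution Size

We assume that graphs have no loops or parallel arcs, and that an $s$-$t$ path exists. Treewidth refers to the underlying undirected graph. Undirected instances are included by replacing each edge with two arcs.

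We work with $q\ge1$ size parameters. Given $d^1,\dots,d^q\ge0$ and $\lambda\in\mathbb R^q_{\ge0}$, the interval of arc $e$ has radius $\sum_i\lambda_id^i_e$. The *cost function* of a walk $P$ is

$$c(P,\lambda)=\hat c(P)+\sum_{i=1}^q\lambda_id^i(P),$$

and $K$ is the least number of paths that include an optimal one for every $\lambda$. The problem of [CG16] is the case $q=1$. Throughout this section,

$$\kappa=\log\big((q+1)(k+1)\big)\ge 2 .$$

Section 2.1 provides a general counting result. It is applied to acyclic graphs in Section 2.2 and to arbitrary graphs in Section 2.3.

### 2.1 Relation to Parametric Optimization

A *family* is a finite, possibly empty, set of walks with common endpoints. If $\mathcal A$ consists of $u$-$x$ walks and $\mathcal B$ of $x$-$v$ walks, the *product* $\mathcal A\mathcal B$ consists of all their concatenations.

Consider the set of cost functions of a family, in which equal functions are identified. The *region* of such a function is the set of $\lambda\in\mathbb R^q_{>0}$ where it is strictly smaller than all the others. Regions are open, convex and pairwise disjoint. A function with a nonempty region is a *piece*. Equivalently, the pieces are the affine functions that agree with the lower envelope of the family on a nonempty open set.

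We write $p(\mathcal A)$ for the number of pieces of $\mathcal A$. A solution of the variable-sized problem needs one path for each piece of $\mathcal P$. These paths also suffice, by continuity and because the union of the regions is dense. Thus $K=p(\mathcal P)$.

More generally, let $p(\mathcal A_1,\dots,\mathcal A_m)$ count the tuples of pieces, one from each family, whose regions have a common point. Note that $p(\mathcal A,\dots,\mathcal A)=p(\mathcal A)$.

**Lemma 1.** *The following inequalities hold, where the dots in (i) and (ii) stand for any fixed list of further families.*

*(i) $p(\mathcal A\cup\mathcal B,\dots)\le p(\mathcal A,\dots)+p(\mathcal B,\dots)$.*

*(ii) $p(\mathcal A\mathcal B,\dots)\le p(\mathcal A,\mathcal B,\dots)$.*

*(iii) $p(\mathcal A_0,\dots,\mathcal A_q)\le\sum_{i=0}^q p(\mathcal A_0,\dots,\mathcal A_{i-1},\mathcal A_{i+1},\dots,\mathcal A_q)$.*

*Proof.* (i) A piece of $\mathcal A\cup\mathcal B$ is a cost function of $\mathcal A$ or of $\mathcal B$. Its region in that family contains its region in the union.

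(ii) If $\mathcal A\mathcal B$ has a unique smallest cost function at $\lambda$, then so do $\mathcal A$ and $\mathcal B$, and the first is the sum of the other two.

(iii) We use the lexicographic argument known from the fractional Helly theorem [Mat02, Section 8.1]. For each tuple counted on the left, choose a common point of its regions. Replace every region by the convex hull of the chosen points that it contains.

A counted tuple now gives compact convex sets $Q_0,\dots,Q_q$ with nonempty intersection. Let $y$ be the lexicographically smallest point of this intersection, and let $Q$ be the convex set of all points that are lexicographically smaller than $y$. The $q+2$ sets $Q,Q_0,\dots,Q_q$ have no common point. By Helly's theorem, this remains true after omitting one of them, which must be some $Q_i$.

Hence $y$ is also the lexicographically smallest point of $\bigcap_{j\ne i}Q_j$. The index $i$ and the other $q$ pieces therefore determine $y$. As the regions of $\mathcal A_i$ are disjoint, $y$ determines the omitted piece. ∎

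For $q=1$, the lemma shows that both $p(\mathcal A\cup\mathcal B)$ and $p(\mathcal A\mathcal B)$ are at most $p(\mathcal A)+p(\mathcal B)$. These are the rules behind the bounds of [Gus80, CG16]. We apply the lemma to recursive decompositions of the following type.

**Lemma 2.** *Let $1<\alpha\le\beta$ and $a/\alpha+(q+1)b/\beta\le1$. Suppose that for every real $\omega>0$ we are given a class $\mathfrak F(\omega)$ of families such that:*

- *if $\omega<1$, every family in $\mathfrak F(\omega)$ contains at most one walk;*
- *if $\omega\ge1$, every family in $\mathfrak F(\omega)$ is the union of at most $a$ families from $\mathfrak F(\omega/\alpha)$ and at most $b$ products of two families from $\mathfrak F(\omega/\beta)$.*

*Then $p(\mathcal A)\le(\beta\omega)^q$ for all $\omega\ge1$ and $\mathcal A\in\mathfrak F(\omega)$.*

*Proof.* Call weights $\omega_1,\dots,\omega_q$ *balanced* if all of them are at least $1/\beta$ and the largest is at most $\beta$ times the smallest. For balanced weights with product $\Omega$ and families $\mathcal A_i\in\mathfrak F(\omega_i)$, we show that

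$$p(\mathcal A_1,\dots,\mathcal A_q)\le\beta^q\,\Omega .$$

The lemma is the case of equal families and equal weights. We use induction on the nonnegative integer $\lfloor\log_\alpha(\beta^q\Omega)\rfloor$. Let $\omega_1$ be the largest weight. If $\omega_1<1$, the left-hand side is at most one and the claim holds.

Otherwise, decompose $\mathcal A_1$ and apply Lemma 1(i). Each family from $\mathfrak F(\omega_1/\alpha)$ gives a $q$-tuple with weight product $\Omega/\alpha$.

Each product $\mathcal B\mathcal C$ gives, by Lemma 1(ii) and (iii), the $q+1$ tuples that arise from $(\mathcal B,\mathcal C,\mathcal A_2,\dots,\mathcal A_q)$ by omitting one entry. Here $\mathcal B$ and $\mathcal C$ have weight $\omega_1/\beta$, and the omitted entry has weight at least $\omega_1/\beta$. Thus each of these tuples has weight product at most $\Omega/\beta$.

All weights that occur lie in $[\omega_1/\beta,\omega_1]$, so all new tuples are balanced. By induction,

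$$p(\mathcal A_1,\dots,\mathcal A_q)\le\beta^q\,\Omega\left(\frac a\alpha+\frac{(q+1)b}\beta\right)\le\beta^q\,\Omega .\qquad∎$$

Treewidth enters only through the following standard separator property.

**Lemma 3.** *Let $R\ge2$ be an integer. The nodes of a graph with $n$ nodes and treewidth at most $k$ can be partitioned into a set $S$ with $|S|\le(R-1)(k+1)$ and $2R-1$ possibly empty parts of size at most $n/R$, such that no edge joins two different parts.*

*Proof.* Root a tree decomposition of width at most $k$. While more than $n/R$ nodes remain, choose a lowest bag whose subtree contains more than $n/R$ remaining nodes. Put the remaining nodes of this bag into $S$. For each child, form a group from the other remaining nodes in its subtree. Then remove all these nodes.

There are at most $R-1$ rounds, and the nodes left at the end form one more group. Each group has at most $n/R$ nodes, and no edge joins two groups. While there are at least $2R$ groups, the two smallest have at most $n/R$ nodes together, and we merge them. ∎

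### 2.2 Acyclic Graphs

In a layered graph, every path meets the middle layer exactly once. In general, a path may miss a separator or meet it far from its middle. We therefore separate only a narrow window in the middle of a topological order. A path that meets this separator splits the instance almost evenly. A path that misses it avoids half of the window.

**Theorem 4.** *If $G$ is acyclic and has treewidth at most $k$, then $K\le\big(2^{\kappa+2}N^{\kappa+6}\big)^q$. In particular, for one size parameter,*

$$K\le 8(k+1)\,N^{\log(k+1)+7}.$$

*Proof.* Set $\gamma=\kappa+6$ and $\varepsilon=(4\ln2)/\gamma<1$. Then

$$(1-\varepsilon/2)^\gamma\le\frac14,\qquad\left(\frac{1+\varepsilon}2\right)^\gamma\le16\cdot2^{-\gamma}=2^{-\kappa-2}.\tag{1}$$

For $u\ne v$ and $X\subseteq V\setminus\{u,v\}$, let $\mathcal P(u,X,v)$ be the family of $u$-$v$ paths with all inner nodes in $X$. Let $\mathfrak F(\omega)$ consist of these families with $|X|^\gamma\le\omega$. We verify the assumptions of Lemma 2 for

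$$a=3,\qquad\alpha=4,\qquad b=k+1,\qquad\beta=2^{\kappa+2}.$$

These values satisfy $a/\alpha+(q+1)b/\beta=1$. If $X=\emptyset$, the family has at most one path and belongs to every class, so nothing needs to be shown.

Let $n=|X|\ge1$ and sort $X$ topologically. Choose a set $W$ of $w=\lceil\varepsilon n\rceil$ consecutive nodes of $X$ with at most $\lceil(n-w)/2\rceil$ nodes on either side. Lemma 3 with $R=2$, applied to the graph induced by $W$, gives a set $S$ of at most $k+1$ nodes and parts $C_1,C_2,C_3$ of size at most $w/2$.

The paths through a node $x\in S$ form the product $\mathcal P(u,X_{<x},x)\,\mathcal P(x,X_{>x},v)$, where $X_{<x}$ and $X_{>x}$ are the nodes of $X$ before and after $x$. Both sets have size at most

$$\frac{n-w+1}2+w-1\le\frac{(1+\varepsilon)n}2 .$$

Now consider a path that avoids $S$. Its nodes in $W$ are consecutive on the path, so they all lie in one part $C_i$. The path therefore belongs to $\mathcal P(u,(X\setminus W)\cup C_i,v)$, and

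$$|(X\setminus W)\cup C_i|\le n-w/2\le(1-\varepsilon/2)n .$$

By (1), this is a decomposition of the required form. Since $\mathcal P\in\mathfrak F(N^\gamma)$, Lemma 2 gives the bound. ∎

### 2.3 General Graphs

Without a topological order, we balance the number of arcs of a path instead. This costs two additional rounds of splitting for each level of separators. We keep the number of levels small by separating into many parts at once.

Fix an integer $R\ge2$ and let $J=\lfloor\log_RN\rfloor+1$. We call $V$ a *cell* of height $J$. By Lemma 3, each cell $C$ of height $j\ge1$ is partitioned into a separator $S(C)$ and $2R-1$ cells of height $j-1$, its *children*. Cells of height zero are empty.

For a cell $C$, nodes $u,v\in V$ and an integer $i\ge0$, we define a family $\mathcal W_i(C;u,v)$ of $u$-$v$ walks. If $i=0$ or $C$ has height zero, it consists of the arc $(u,v)$ if this arc exists, and is empty otherwise. In all other cases,

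$$\mathcal W_i(C;u,v)=\bigcup_{C'\text{ child of }C}\mathcal W_i(C';u,v)\ \cup\bigcup_{x\in S(C)}\mathcal W_{i-1}(C;u,x)\,\mathcal W_{i-1}(C;x,v).\tag{2}$$

By induction, these families increase with $i$, and each contains the corresponding families of the children of $C$. We omit the endpoints when they are clear.

The next proof uses the interval packing idea behind alphabetic codes [GM59].

**Lemma 5.** *Let $P$ be a path with $h\ge1$ arcs whose inner nodes lie in a cell $C$ of height $j$. Then $P\in\mathcal W_i(C)$ for some $i$ with $2^i\le4^jh$.*

*Proof.* We use induction on $j$. If $j=0$, then $P$ is an arc and we take $i=0$.

Otherwise, cut $P$ at its inner nodes in $S(C)$ into segments $P_1,\dots,P_m$. The inner nodes of each segment lie in a single child of $C$. By induction, $P_r\in\mathcal W_{i_r}(C)$ for integers $i_r$ with

$$\sum_r2^{i_r}\le H:=4^{j-1}h .$$

Place half-open intervals of lengths $2^{i_1},\dots,2^{i_m}$ on the nonnegative axis from left to right, starting each at the first available multiple of its length. The gap before an interval is shorter than the interval itself, so all intervals lie in $[0,2H)$.

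Consider a dyadic interval $[y2^e,(y+1)2^e)$, with integers $y,e\ge0$, that contains at least one placed interval. The corresponding segments are consecutive. We claim that their concatenation lies in $\mathcal W_e(C)$, and argue by induction on $e$.

If the dyadic interval is itself a placed interval, the claim is clear. Otherwise $e\ge1$, and each placed interval that it contains lies in one of its halves. If only one half is used, the claim follows from $\mathcal W_{e-1}(C)\subseteq\mathcal W_e(C)$. If both are used, the two concatenations meet at a node of $S(C)$, and the claim follows from (2).

Finally, apply the claim to $[0,2^i)$, where $2H\le2^i<4H$. ∎

**Theorem 6.** *If $G$ is any directed graph of treewidth at most $k$, then*

$$K\le\big(2^{12\kappa}\,N^{\kappa+3\sqrt\kappa+7}\big)^q .$$

*In particular, $K\le N^{\log k+O(\sqrt{\log k})}$ for one size parameter and $2\le k\le N$.*

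*Proof.* Let $\rho=\lceil\sqrt{2\kappa}\rceil\ge2$, $R=2^\rho$ and $I=\lfloor\log N\rfloor+2J$. By Lemma 5, the family $\mathcal W_I(V;s,t)$ contains every $s$-$t$ path. As costs are nonnegative, its other walks do not change the lower envelope. Hence $K=p(\mathcal W_I(V;s,t))$.

Set

$$a=2R,\qquad\alpha=4R,\qquad b=R(k+1),\qquad\beta=2^{\kappa+1}R .$$

Let $\mathfrak F(\omega)$ contain all families with at most one walk, and all $\mathcal W_i(C;u,v)$ with $\alpha^j\beta^i\le\omega$, where $j$ is the height of $C$. By (2), Lemma 2 applies and gives $K\le(\alpha^J\beta^{I+1})^q$. Using $J\le(\log N)/\rho+1$, we obtain

$$\log(\alpha^J\beta^{I+1})=J(\rho+2)+(I+1)(\kappa+\rho+1)\le\Big(\kappa+\rho+\frac{2\kappa}\rho+4+\frac4\rho\Big)\log N+3\kappa+4\rho+5 .$$

The bracket is at most $\kappa+2\sqrt{2\kappa}+7$. The remaining terms sum to at most $12\kappa$, since $\rho\le\kappa+1$ and $\kappa\ge2$. ∎

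## 3 Lower Bounds on the Solution Size

We now take $q=1$. Section 3.1 introduces an operation that multiplies the number of optimal paths without increasing the treewidth. Section 3.2 constructs a building block for which this operation yields the leading term $\log k$.

### 3.1 Counters and Substitution

Consider an acyclic graph in which every node lies on an $s$-$t$ path. Let each arc $e$ have a cost $c_e(\lambda)=a_e+b_e\lambda$ and a *label* $z_e$, where $a_e,b_e,z_e$ are arbitrary reals. We call this a *counter* for a finite nonempty set $\Lambda\subset\mathbb R_{\ge0}$ if, for every $\lambda\in\Lambda$, the shortest $s$-$t$ path $P_\lambda$ is unique and

$$z(P_\lambda)=\sum_{e\in P_\lambda}z_e=\lambda .$$

The elements of $\Lambda$ are the *values* of the counter. A single arc with cost and label zero is a counter for $\{0\}$. We write $G^+$ for the underlying undirected graph of $G$ with the edge $\{s,t\}$ added.

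**Lemma 7.** *The graph of a counter for $\Lambda$ admits $\hat c>0$ and $d>0$ such that $P_\lambda$ is the unique robust shortest path for each $\lambda\in\Lambda$. For this instance, $K\ge|\Lambda|$.*

*Proof.* Let $\pi$ be a topological numbering. For each arc $e=(u,v)$, add $L(\pi(v)-\pi(u))$ to both $a_e$ and $b_e$. For large $L$ the results are positive, and we use them as $\hat c_e$ and $d_e$. The costs of all $s$-$t$ paths change by the same function of $\lambda$. The paths $P_\lambda$ are distinct because their labels are. ∎

The labels allow a path to subtract the coarse part of the parameter from it. A second counter can then respond to the remainder.

Let $H$ be a counter in which some arcs are declared *special*. We call this choice *admissible* if all other arcs have constant cost and all $s$-$t$ paths contain the same number $h\ge1$ of special arcs. For a counter $G$, let $H[G]$ arise by replacing each special arc $(u,v)$ with a copy of $G$ that has source $u$ and target $v$. Recursive replacement of edges is also used in Eppstein's lower bound for parametric spanning trees [Epp21].

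**Lemma 8.** *Let $G$ and $H$ be counters for $\Lambda_G$ and $\Lambda_H$, with an admissible choice of special arcs in $H$. Then $H[G]$ can be made a counter with $|\Lambda_G|\,|\Lambda_H|$ values. If $G^+$ and $H^+$ have treewidth at most $k$, so does $H[G]^+$. If both are planar, so is $H[G]^+$.*

*Proof.* Choose $\varepsilon>0$ so small that the numbers $\nu+\varepsilon\mu$, with $\nu\in\Lambda_G$ and $\mu\in\Lambda_H$, are distinct, and that $P_\nu$ is still the unique shortest path of $G$ at each $\nu+\varepsilon\mu$. These numbers are the new values. Let $L$ be a large constant.

An arc $e$ of $H$ that is not special keeps its cost and gets the label $\varepsilon z_e$. In the copy of $G$ that replaces a special arc $e$, each arc $f$ gets the cost $Lc_f(\lambda)-b_ez_f/\varepsilon$ and the label $z_f/h$. On the arcs leaving the source of this copy, we further add $a_e+b_e\lambda/\varepsilon$ to the cost and $\varepsilon z_e$ to the label. A path $P$ through the copy then costs

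$$L\,c(P,\lambda)+a_e+b_e\,\frac{\lambda-z(P)}\varepsilon ,$$

where $c(P,\lambda)$ and $z(P)$ refer to $G$.

Let $\lambda=\nu+\varepsilon\mu$. There are finitely many paths and values, so one sufficiently large $L$ makes $P_\nu$ the unique shortest path through every copy at every such $\lambda$. Its cost is $L\,c(P_\nu,\lambda)+a_e+b_e\mu$.

Every $s$-$t$ path passes through exactly $h$ copies, so the first term does not affect the choice of a path in $H$. The remaining costs are those of $H$ at $\mu$. Thus the unique shortest path follows the shortest path of $H$ at $\mu$ and uses $P_\nu$ in each copy. Its label is $h\cdot\nu/h+\varepsilon\mu=\lambda$.

Finally, $H[G]^+$ is a subgraph of the graph obtained from $H^+$ by gluing on copies of $G^+$ along single edges. Such a gluing preserves both planarity and an upper bound on the treewidth. ∎

**Example 9.** Let $H$ have inner nodes $u_0,u_1,v_0,\dots,v_7$ and the following arcs for all $i\in\{0,1\}$ and $j\in\{0,\dots,7\}$.

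| Arc | Cost | Label | Special |
|---|---|---|---|
| $(s,u_i)$ | $-16i\lambda$ | $0$ | yes |
| $(u_i,v_j)$ | $(8i+j)^2$ | $8i+j$ | no |
| $(v_j,t)$ | $-2j\lambda$ | $0$ | yes |

The path with label $r$ costs $(r-\lambda)^2-\lambda^2$, so $H$ is a counter for $\{0,\dots,15\}$. It has ten special arcs, two on every path. The graph $H^+$ is the complete bipartite graph $K_{3,9}$, which has treewidth three.

Let $G_0$ be a single arc and $G_m=H[G_{m-1}]$. Then $G_m$ has $N=2+10+\dots+10^m\le2\cdot10^m$ nodes and $16^m$ values. Since $\log_{10}16>1.2$, Lemma 7 gives acyclic instances of treewidth three with

$$K\ge(N/2)^{1.2}.$$

These graphs have at most $3N$ arcs. Hence no linear bound like that of [CG16, Theorem 9] holds at treewidth three.

### 3.2 A Planar Building Block

To reach the exponent $\log k$, we need to multiply the number of values by almost $k$ whenever the size of the graph doubles. We adapt the recursion of Carstensen [Car83] and Mulmuley and Shah [MS01], as presented in [GR19]. The cost invariant in Lemma 10(c), and the use of a link between scaled copies, come from these works.

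Their recursion uses three copies per round, which would lose a factor $\log 3$ in the exponent. We use two copies, one of them mirrored so that their displacements cancel. We also build the link from unit steps, which makes it planar without making it wider.

Fix integers $B\ge2$ and $T\ge1$. Let $\delta=1/(4B)$ and

$$\Lambda=\Big\{\sum_{i=1}^Tr_i\delta^i:\ r_1,\dots,r_T\in\{0,\dots,B-1\}\Big\}.$$

This set has $B^T$ elements. For $\lambda\in\Lambda$ with digits $r_1,\dots,r_T$, put $r_0=0$ and $\lambda^{(m)}=\sum_{i=1}^mr_i\delta^i$. Since $(B-1)\delta/(1-\delta)<1/4$, we have

$$r_{m+1}\le\frac{\lambda-\lambda^{(m)}}{\delta^{m+1}}\le r_{m+1}+\frac14\qquad(0\le m<T).\tag{3}$$

A *strip* is a finite sequence of steps, each with a direction in $\{-1,+1\}$ and a label. A *route* starts at an integer position. In each step, it either stays at no cost or moves by one unit in the direction of the step. A move collects the label of the step. Its cost is an affine function of $\lambda$ that may depend on the step and on the current position. The end position of a route is free.

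**Lemma 10.** *Let $0\le m\le T$, $D\in\mathbb R$ and $Y\ge0$. There are a strip with $(B-1)(2^m-1)$ steps and a function $\varphi:\Lambda\to\mathbb R$ with the following property. For every $\lambda\in\Lambda$ and every integer $y$ with $|y|\le Y$, there is a route from $y$ that*

*(a) is cheaper by at least $1$ than every other route from $y$,*

*(b) ends at $y+r_m$ and stays within distance $2mB$ of $y$, and*

*(c) has label $\lambda^{(m)}$ and cost $\varphi(\lambda)+Dy\lambda^{(m)}$.*

*Proof.* We use induction on $m$, simultaneously for all $D$ and $Y$. For $m=0$, take the empty strip. To pass from $m$ to $m+1$, set

$$\eta=\delta^{m+1},\qquad F=|D|\,\eta B(Y+2B),\qquad A=4+8F .$$

The new strip consists of a left part, a link and a right part, in this order. We define the left part last.

The *link* has $B-1$ steps with direction $+1$ and label $\eta$. A move from position $x$ in its $j$-th step costs

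$$A\Big(j-\frac12-\frac\lambda\eta\Big)+D\eta x .$$

For the *right part*, take the strip for the parameters $(m,-A/\eta,Y+2B)$, reflect all positions by $x\mapsto-x$, and set its labels to zero. From a position $x$ with $|x|\le Y+2B$, its cheapest route ends at $x-r_m$ and costs $\varphi_R(\lambda)+Ax\lambda^{(m)}/\eta$ for some function $\varphi_R$. All other routes from $x$ cost at least $1$ more.

Let $U$ bound the absolute cost of all routes through the link and the right part, over all $\lambda\in\Lambda$ and all starting positions of absolute value at most $Y+2^mB$. Put $L=2U+1$. For the *left part*, take the strip for $(m,(D-A/\eta)/L,Y)$ and multiply its costs by $L$. Its cheapest route from $y$ costs $\varphi_L(\lambda)+(D-A/\eta)y\lambda^{(m)}$ for some function $\varphi_L$. All other routes from $y$ cost at least $L$ more.

The total number of steps is $(B-1)(2^{m+1}-1)$, as required. By the choice of $L$, a route that deviates from the cheapest route in the left part costs at least $1$ more than any route that does not. We may thus assume that the link is entered at $y+r_m$.

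Suppose that the route moves in a set $Z$ of link steps, with $|Z|=r$, and then takes the cheapest route through the right part. With $\xi=(\lambda-\lambda^{(m)})/\eta$, its total cost is

$$\psi(\lambda)+Dy\lambda^{(m)}+A\sum_{j\in Z}\Big(j-\frac12-\xi\Big)+D\eta\Big(r(y+r_m)+\binom r2\Big).\tag{4}$$

Here $\psi(\lambda)=\varphi_L(\lambda)+\varphi_R(\lambda)+Ar_m\lambda^{(m)}/\eta$ depends on neither $y$ nor $Z$.

By (3), the summand $j-\frac12-\xi$ is at most $-\frac12$ for $j\le r_{m+1}$ and at least $\frac14$ for $j>r_{m+1}$. So $Z=\{1,\dots,r_{m+1}\}$ minimizes the third term of (4), with a margin of at least $A/4=1+2F$. The last term has absolute value at most $F$. This choice of $Z$ therefore gives a route that satisfies (a).

The route ends at $y+r_m+r_{m+1}-r_m=y+r_{m+1}$. It stays within distance $2mB$ of $y$ in the left part, within $2B$ in the link, and within $2B+2mB$ in the right part. This proves (b).

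Its label is $\lambda^{(m)}+\eta r_{m+1}=\lambda^{(m+1)}$. The terms of (4) that depend on $y$ sum to $Dy\lambda^{(m)}+D\eta r_{m+1}y=Dy\lambda^{(m+1)}$. This proves (c). ∎

We turn the strip for $m=T$ and $D=Y=0$ into a graph $H_{B,T}$. Let $\ell=(B-1)(2^T-1)$. The source is $s=(0,0)$, and column $i\in\{1,\dots,\ell\}$ consists of the nodes $(i,x)$ with $|x|\le2TB$. Arcs between consecutive columns represent staying and moving, with the corresponding costs and labels. The last column is joined to $t$ by arcs with cost and label zero. Nodes that cannot be reached from $s$ are deleted.

With $w=4TB+1$, this graph has the following properties.

- It is a counter with $B^T$ values, because by Lemma 10(b) it contains all the cheapest routes.
- It has at most $2w\ell+w<2wB\,2^T$ arcs.
- All its $s$-$t$ paths have $\ell+1$ arcs, so it is admissible to declare all arcs special.
- The graph $H_{B,T}^+$ has treewidth at most $2w+1$. As bags, take two consecutive columns together with $s$ and $t$.
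- The graph $H_{B,T}^+$ is planar. Between two columns there are only horizontal arcs and unit diagonals of one direction, and the edge $\{s,t\}$ can be drawn around the columns.

**Theorem 11.** *For every sufficiently large $k$ and every $N\ge2k^2$, there is an instance with one size parameter on a planar acyclic graph, with at most $N$ nodes and treewidth at most $k$, such that*

$$K\ge\left(\frac N{2k^2}\right)^{\log k-2\log\log k-6}.$$

*Proof.* Put $\sigma=\log k$, $T=\lceil\sigma^2\rceil$ and $B=\lfloor k/(10T)\rfloor$. For large $k$, we have $B\ge k/(16\sigma^2)\ge2$ and $8TB+3\le k$. Hence, for $1\le T'\le T$, the graph $H_{B,T'}$ has fewer than $k^22^{T'}=2^{T'+2\sigma}$ arcs, and $H_{B,T'}^+$ has treewidth at most $k$.

Write $\log N=m(T+2\sigma)+y$ with an integer $m\ge0$ and $0\le y<T+2\sigma$. Let $T'=\max\{0,\lfloor y-2\sigma\rfloor\}$. Starting from a single arc, apply $G\mapsto H_{B,T}[G]$ exactly $m$ times. If $T'\ge1$, also apply $G\mapsto H_{B,T'}[G]$ once.

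By Lemma 8, the result is a planar counter of treewidth at most $k$ with $B^{mT+T'}$ values. As all arcs are special, the numbers of arcs multiply. The graph thus has fewer than $N$ arcs and, being connected, at most $N$ nodes.

With $\theta=T/(T+2\sigma)\ge1-2/\sigma$, we have

$$mT+T'\ge\theta\big(m(T+2\sigma)+y-2\sigma-1\big)=\theta\log\frac N{2k^2}.$$

Moreover,

$$\theta\log B\ge(1-2/\sigma)(\sigma-2\log\sigma-4)\ge\sigma-2\log\sigma-6 .$$

Lemma 7 completes the proof. ∎

## 4 The Worst-Case Solution Size

### 4.1 Hyperboxes

Let $K_q(N,k)$ be the largest value of $K$ over all instances with $q$ size parameters, at most $N$ nodes and treewidth at most $k$. Combining the previous sections gives our main result.

**Theorem 12.** *Let $q\ge1$ be fixed and let $N\to\infty$.*

*(i) If $k\to\infty$ and $k=N^{o(1)}$, then $K_q(N,k)=N^{(1+o(1))\,q\log k}$.*

*(ii) Uniformly for $2\le k\le N$, we have $K_q(N,k)=N^{\Theta(\log k)}$.*

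*Both statements remain true if only planar acyclic graphs are allowed.*

*Proof.* The upper bounds follow from Theorem 6, as $\kappa=\log k+O(1)$.

For the lower bound in (i), join in series $q$ copies of the instance of Theorem 11 with at most $\lfloor N/q\rfloor$ nodes. Let the $i$-th copy depend only on $\lambda_i$. The graph is planar and acyclic, and has treewidth at most $k$. The parameters can be chosen independently, so the numbers of uniquely optimal paths multiply. Since $\lfloor N/q\rfloor/(2k^2)=N^{1-o(1)}$, the claim follows.

For (ii), it suffices to use one parameter. Let $k_0$ be a sufficiently large constant. For $k_0\le k\le N^{1/4}$, apply Theorem 11. For larger $k$, apply it with $\lfloor N^{1/4}\rfloor$ in place of $k$. For $k<k_0$, take $N-2$ internally disjoint paths of two arcs, where path $r$ has cost $r^2-2r\lambda$ and label $r$. This is a planar counter of treewidth two with $N-2$ values. ∎

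Part (ii) contains the lower bound conjectured in [GR19]. If treewidth exactly $k<N$ is required, one can pad the graph to $N$ nodes and add prohibitively expensive arcs one at a time.

For $q=1$, the algorithm of [CG16, Theorem 2] now runs in time $N^{\log k+O(1)}$ on acyclic graphs and $N^{\log k+O(\sqrt{\log k})}$ in general. It does not need a tree decomposition. By Theorem 11, no algorithm that lists the solution set can improve the leading term of these exponents.

**Remark:** The same exponent holds for the time-dependent problem of [BS17] with linear arrival functions. There, each arc has an affine arrival function $f_e$ with $f_e(\tau)\ge\tau$ for all $\tau\ge0$, and these functions are composed along a walk. Cycles never help.

The lower envelope of a product is the composition of two increasing piecewise linear functions. Hence $p(\mathcal A\mathcal B)\le p(\mathcal A)+p(\mathcal B)$ still holds, as does the inequality for unions. For $q=1$, Lemma 2 uses nothing else, so Theorem 6 applies.

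For the lower bound, set $f_e(\tau)=\tau+\varepsilon(\hat c_e+\tau d_e)$. A path $P$ then arrives at time $\tau+\varepsilon\,c(P,\tau)+O(\varepsilon^2)$. For small $\varepsilon$, the finitely many unique optima behind Theorem 11 are preserved.

### 4.2 Euclidean Norm Balls

If the uncertainty set is a ball of radius $\lambda$ in the generalized Euclidean norm of [CG16], the robust objective is $\hat c(P)+\lambda\sqrt{d(P)}$.

**Corollary 13.** *For $q=1$, Theorems 4, 6, 11 and 12 also hold for the generalized Euclidean norm.*

*Proof.* The upper bounds follow as in [CG16, Lemma 14]. The function $(x,y)\mapsto x+\lambda\sqrt y$ is concave and nondecreasing. Its minimum over

$$\operatorname{conv}\{(\hat c(P),d(P)):P\in\mathcal P\}+\mathbb R^2_{\ge0}$$

is therefore attained at a vertex. Each vertex is the unique minimizer of $x+\mu y$ for some $\mu>0$. Hence a solution set for the hyperbox problem also covers the Euclidean problem.

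For the lower bounds, take an instance from Lemma 7 and add $\Delta^2$ to $d_e$ on all arcs leaving $s$. For $\lambda\in\Lambda$, the objective value of $P$ at radius $2\Delta\lambda$ is

$$\hat c(P)+2\Delta\lambda\sqrt{\Delta^2+d(P)}=2\Delta^2\lambda+\hat c(P)+\lambda d(P)+O(\Delta^{-2}).$$

For large $\Delta$, each $P_\lambda$ is thus the unique optimum at some radius. ∎

## 5 Conclusion and Further Research

We have shown that the worst-case number of robust shortest paths in graphs of treewidth $k$ grows with exponent $(1+o(1))\log k$ per size parameter. The upper bound of Chassein and Goerigk for layered graphs thus extends, with the same leading term, to all graphs of bounded treewidth. On this larger class the leading term is best possible, even for planar acyclic graphs.

The lower-order terms remain open. For one parameter, fixed large $k$ and $N\to\infty$, our exponents differ by $2\log\log k+O(1)$ on acyclic graphs and by $O(\sqrt{\log k})$ on general graphs. We do not know whether cycles can increase the exponent at all. When $k$ is a fixed power of $N$, our bounds determine the exponent only up to a constant factor. It would also be of interest to find the exact exponent for treewidth three, which exceeds $1.2$ by Example 9.
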